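# Approximating the Arbitrary-Norm Separating Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two sets of $m$ and $k$ rational points in $R^n$, we seek a plane that minimizes the sum of the distances to it of the misclassified points. Say that a norm has *order* $r$ if it is the sum of an arbitrary norm on the first $r$ coordinates and the 1-norm on the others. Every norm has order $n$. From the points and $r$ alone, we compute in expected polynomial time at most $2n$ planes, one of which is optimal within a factor $1+O(r^{3/4}\log^{1/4}(m+k))$, whichever norm of order $r$ is used. The case $r=0$ is Mangasarian's exact result for the 1-norm. If the norm is given by an oracle, and the clique problem has no randomized fixed-parameter algorithm, then the exponent $3/4$ of $r$ cannot be lowered. The instances showing this have $n$ close to $r^{3/2}$. For ratios that depend on $n$ alone, the same assumptions exclude every exponent below $2/3$.

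## 1 Introduction

When two finite sets in $R^n$ cannot be separated by a plane, it is natural to charge each misclassified point its distance to the plane. Let the sets be the rows of $A\in R^{m\times n}$ and $B\in R^{k\times n}$, with $m,k\ge1$. Mangasarian [15, Theorem 2.1] showed that the distance from a point $a$ to the plane $w'x=\gamma$, in any norm, is $|w'a-\gamma|/\|w\|'$, where $\|\cdot\|'$ is the dual norm. The problem is therefore
$$\min_{w\neq0,\ \gamma}\ \frac{f(w,\gamma)}{\|w\|'},\qquad f(w,\gamma):=e'(-Aw+e\gamma)_++e'(Bw-e\gamma)_+ .\tag{1}$$
We call this quotient the *cost* of the plane. For the 1-norm, he proved that the best of $2n$ planes, each found by a linear program, solves (1). For a general norm he gave a bilinear reformulation, with no guarantee of polynomial time. A heuristic is studied in [10].

Problem (1) amounts to maximizing the dual norm over a polytope. This is NP-hard for the Euclidean norm [3], and even hard to approximate (see [2] for a recent result). Approximation algorithms for $p$-norms are given in [4]. For an arbitrary norm given by an oracle, the best ratio we know of is $O(n/\log n)$, which follows from [17]. Eisenbrand, Rothvoss, Russo and Skorupinski [6] proved this ratio optimal when the body is also given by an oracle. They obtained $O(\sqrt{n/\log n})$ for zonotopes, matching a lower bound of Khot and Naor [11] for the cube. The polytope of (1) need not be a zonotope, and these results leave the best exponent for (1) between $1/2$ and $1$.

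To treat the 1-norm and arbitrary norms together, write $w=(u,v)\in R^r\times R^{n-r}$. A norm has *order* $r$ if
$$\|(u,v)\|=\|u\|_0+\|v\|_1,\qquad\text{equivalently}\qquad\|(u,v)\|'=\max\{\|u\|_0',\ \|v\|_\infty\},$$
where $\|\cdot\|_0$ is any norm on $R^r$. In Section 2 we construct at most $2n$ planes that serve all norms of order $r$ at once, with ratio $1+O(r^{3/4}\log^{1/4}(m+k))$ (Theorem 2.5). Sections 3 and 4 prove a converse for norms given by an oracle, assuming that the clique problem has no randomized fixed-parameter algorithm. No polynomial-time algorithm then achieves ratio $r^{3/4-\delta}$ or $n^{2/3-\delta}$, for any $\delta>0$ (Theorem 4.1). Under these assumptions the best exponent of the order is exactly $3/4$. The best exponent of the dimension lies in $[2/3,3/4]$, and we do not determine it.

Several tools are borrowed. The linear programs are lifts in the manner of [14, 20]. The rounding by random signs follows [18], and the exchange procedure is the local search for volumetric spanners [1, 9]. The lower bound starts from Lin's theorem on cliques [13], uses hashing in the spirit of Marx [16], and hides a linear functional from the algorithm as in [4, 11]. Lemma 3.1 is a degree-one form of the hypercontractive inequalities of [7, 8]. We include a direct proof of the form we need.

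As for notation, a prime transposes a vector or dualizes a norm, $e$ is a vector of ones, $e_i$ is a coordinate vector, and $G_i$ is row $i$ of a matrix $G$. We write $|x|$ for the Euclidean norm of a vector or array. The $L^j$ norm of a random variable $Z$ is $\|Z\|_{L^j}$. The data are rational, and time is counted in bit operations. An oracle returns $\|w\|'$, truncated to a requested number of binary places, for any rational $w$.

## 2 Candidate Planes for an Arbitrary Norm

Let $P$ be the set of $\xi=(w,\gamma,y,z)$ satisfying
$$-Aw+e\gamma\le y,\qquad Bw-e\gamma\le z,\qquad y\ge0,\qquad z\ge0,\qquad e'y+e'z\le1 .$$
We abbreviate these $2(m+k)+1$ inequalities as $G\xi\le h$. The projection of $P$ on $w$ is
$$K:=\{w\mid f(w,\gamma)\le1\text{ for some }\gamma\},$$
and it contains the origin in its interior.

**Lemma 2.1 Reduction to Norm Maximization.** *If $K$ is unbounded, linear programming finds a plane of cost zero. Otherwise $P$ is a polytope, the minimum in (1) is $1/\max_{w\in K}\|w\|'$, and each point of $P$ with $w\ne0$ gives a plane of cost at most $1/\|w\|'$.*

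**Proof** If $K$ is unbounded, $P$ has a recession direction with $w\neq0$, and such a direction satisfies $f(w,\gamma)=0$. If $K$ is bounded, so is $P$, because $m,k\ge 1$. In that case $f(w,\gamma)>0$ whenever $w\ne0$, and $w/f(w,\gamma)$ is a point of $K$ whose dual norm is the reciprocal of the cost. The last assertion holds because $f\le1$ on $P$. $\diamondsuit$

**Example 2.2** Let the first set consist of the origin alone. Then $f(w,\gamma)=\gamma_++\sum_i(B_iw-\gamma)_+$, whose minimum over $\gamma$ is $\max\{0,\max_iB_iw\}$. Hence $K=\{w\mid Bw\le e\}$. Every rational polytope with the origin in its interior arises in this way.

Put $\Gamma:=\lceil\ln(96(m+k+1))\rceil$. The next lemma is where the explicit inequalities of $P$ are used.

**Lemma 2.3 Finding a Long Vector.** *Let $P$ be bounded and let $C$ be a rational matrix with $r\ge1$ rows. In expected polynomial time one can find $\hat\xi\in P$ with*
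$$\max_{\xi\in P}|C\xi|^2\le4\sqrt{r\Gamma}\ |C\hat\xi|^2 .$$

**Proof** Consider the following linear program in vectors $\bar\xi,\xi^i$ and a matrix $X$, where $s_i:=h_i-G_i\bar\xi$:
$$\tau:=\max\left\{\operatorname{tr}(CX)\ \middle|\ s_i\ge0,\quad G\xi^i\le s_ih,\quad C\xi^i=h_iC\bar\xi-X'G_i'\quad\text{for all }i\right\}.\tag{2}$$
Each $\xi\in P$ gives the feasible point $\bar\xi=\xi$, $X=\xi(C\xi)'$, $\xi^i=s_i\xi$. Hence $\tau\ge\max_P|C\xi|^2$.

Take any feasible point of (2). The set $E$ consisting of $\bar\xi$ and the points $\xi^i/s_i$ with $s_i>0$ lies in $P$. If $s_i=0$ then $\xi^i=0$, since $P$ is bounded. For $t\in R^r$ and any $\Delta>0$ with $\Delta\ge\max_{\xi\in E}|t'C\xi|$, define
$$\xi^\pm:=\frac{2\Delta\bar\xi\pm Xt}{2\Delta\pm t'C\bar\xi}.$$
The denominators are positive, and
$$(2\Delta\pm t'C\bar\xi)(h_i-G_i\xi^\pm)=2\Delta s_i\pm t'C\xi^i\ge0 .$$
Thus $\xi^\pm\in P$. Moreover $2Xt=(2\Delta+t'C\bar\xi)\xi^+-(2\Delta-t'C\bar\xi)\xi^-$, so
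$$|CXt|\le2\Delta\max\{|C\xi^+|,|C\xi^-|\}.\tag{3}$$
In particular (2) is bounded. Take an optimal solution. We may assume $\tau>0$.

Let $t$ have independent random signs as components, and put $\Delta:=\max_{\xi\in E}|t'C\xi|$. If $\Delta=0$, then (3) holds for every positive $\Delta$, so $CXt=0$, and we discard the trial.

The variable $Z=|CXt|^2$ satisfies $\mathbb EZ\ge\tau^2/r$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\tau^2/(2r)$ with probability at least $1/12$. By Hoeffding's inequality, $\Delta\le\sqrt{2\Gamma}\max_E|C\xi|$ except with probability $2|E|\exp(-\Gamma)\le1/24$.

Let $\hat\xi$ maximize $|C\xi|$ over $E\cup\{\xi^+,\xi^-\}$. With probability at least $1/24$ both events occur, and (3) gives $\tau\le4\sqrt{r\Gamma}\,|C\hat\xi|^2$. This inequality can be checked, and we repeat until it holds. $\diamondsuit$

**Algorithm 2.4** *Given $A$, $B$ and $r$:*

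1. *Maximize $\pm w_i$ over $P$ for $i=1,\dots,n$. If one of these programs is unbounded, output a plane of cost zero and stop. Otherwise keep the $2(n-r)$ solutions with $i>r$. If $r=0$, output their planes and stop.*
2. *Start a list with two copies of a point of $P$ having $w=e_i/f(e_i,0)$, for each $i\le r$. Denote the $u$-parts of the points currently listed by $u^1,\dots,u^{2r}$.*
3. *Put $M:=\sum_iu^i(u^i)'$. Compute a rational $r\times r$ matrix $S$ with $M^{-1}\preceq S'S\preceq2M^{-1}$. Apply Lemma 2.3 with $C\xi=Su$, and let $\tilde u$ be the $u$-part of the result. Find a vertex of $P$ maximizing $\tilde u'M^{-1}u$, and call its $u$-part $\hat u$.*
4. *If $\hat u'M^{-1}\hat u>3$, let this vertex replace a listed point with $(u^i)'M^{-1}u^i\le1/2$, and return to Step 3. Otherwise output the planes of the listed points and of the points kept in Step 1.*

**Theorem 2.5 $2n$ Planes for Every Norm.** *For $0\le r\le n$, Algorithm 2.4 runs in expected polynomial time and outputs at most $2n$ planes. For every norm of order $r$, one of them has cost at most*
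$$\max\{1,\ 7\,r^{3/4}\,\Gamma^{1/4}\}$$
*times the minimum in (1). In particular, $r=n$ gives ratio $O(n^{3/4}\log^{1/4}(m+k))$ for all norms simultaneously.*

**Proof** By Lemma 2.1 we may assume that $P$ is bounded. Step 1 finds $\max_K\|v\|_\infty$ exactly, which settles the case $r=0$.

Let $r\ge1$. The matrix $S$ is obtained from a rational triangular factorization of $M^{-1}$ by rounding the square roots of the pivots. The $2r$ numbers $(u^i)'M^{-1}u^i$ sum to $r$, so one of them is at most $1/2$. Removing that point multiplies $\det M$ by at least $1/2$ and does not decrease $M^{-1}$. Adding $\hat u$ then multiplies the determinant by more than $4$. Each exchange therefore doubles $\det M$ at least. The listed points are initial points or vertices of $P$, so they have polynomial bit length, and the number of exchanges is polynomial.

By the Cauchy–Schwarz inequality, $\hat u'M^{-1}\hat u\ge\tilde u'M^{-1}\tilde u$. At termination, Lemma 2.3 gives for every $(u,v)\in K$
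$$u'M^{-1}u\le4\sqrt{r\Gamma}\,|S\tilde u|^2\le8\sqrt{r\Gamma}\ \hat u'M^{-1}\hat u\le24\sqrt{r\Gamma}.$$
Now $u=\sum_i\big((u^i)'M^{-1}u\big)u^i$, and the squares of these $2r$ coefficients sum to $u'M^{-1}u$. Hence
$$\|u\|_0'\le\sqrt{48}\ r^{3/4}\Gamma^{1/4}\max_i\|u^i\|_0' .$$
Together with Step 1 and Lemma 2.1, this proves the theorem. $\diamondsuit$

The norm is needed only at the end, to compare the $2n$ planes.

## 3 Two Families of Sign Vectors

The lower bounds use random sign vectors $x$ and $y$ with a large inner product. They are chosen so that a linear program can recognize small pieces of $x$, while those pieces have small inner product with $y$.

Let $W=2^{n_0}$ with $n_0\ge2$ even. Put $F:=\mathbb F_2^{n_0}$ and $\chi_\zeta(a):=(-1)^{\zeta'a}$. Throughout, $c_j$ denotes a constant depending only on the even integer $j$.

**Lemma 3.1 Moments of a Random Bilinear Form.** *For $p:F\times F\to R$ put*
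$$g(a,\zeta):=\sum_bp(a,b)\chi_\zeta(b),\qquad \tilde g(\zeta,b):=\sum_ap(a,b)\chi_\zeta(a).$$
*Suppose that $|p|\le1$ and that all values of $g$ and $\tilde g$ lie in $[-1,1]$. If $\omega$ is a uniformly random $n_0\times n_0$ matrix over $\mathbb F_2$, then $Z:=\sum_{a,b}p(a,b)(-1)^{a'\omega b}$ satisfies $\|Z\|_{L^j}\le c_j$.*

**Proof** The moment $\mathbb EZ^j$ is the sum of $\prod_{i=1}^jp(a_i,b_i)$ over all tuples with $\sum_ia_ib_i'=0$. Regard the tuples as $n_0\times j$ matrices $\mathbf a,\mathbf b$. The condition says that their row spaces in $\mathbb F_2^j$ are orthogonal. Write $\mathbf a\sqsubset V$ when all rows of $\mathbf a$ lie in the subspace $V$.

Group the terms by the row space $V$ of $\mathbf a$. By Möbius inversion, the indicator that this row space equals $V$ is a linear combination of the indicators of $\mathbf a\sqsubset V_1$, for $V_1\subseteq V$, with coefficients bounded in terms of $j$. Each of these indicators is an average of characters $\prod_i\chi_{\zeta_i}(a_i)$. Multiplying $p$ by a character preserves the hypotheses. It therefore suffices to show that
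$$\Big|\sum_{\mathbf a\sqsubset V}\ \sum_{\mathbf b\sqsubset V^\perp}\ \prod_ip_i(a_i,b_i)\Big|\le1\tag{4}$$
whenever each $p_i$ satisfies the hypotheses, with transforms $g_i,\tilde g_i$.

Let $V_I$ be the projection of $V$ on the coordinates $I\subseteq\{1,\dots,j\}$, and let $\rho(I):=\dim V_I$. Edmonds' theorem [5] says that a matroid on $I$ with rank function $\rho$ has two disjoint bases if and only if $2\rho(I)-|I|\le2\rho(X)-|X|$ for all $X\subseteq I$. Choose $I$ to minimize $2\rho(I)-|I|$. Then $I$ contains two disjoint sets of coordinates, each of which freely parametrizes $V_I$. Since
$$\dim(V^\perp)_X=|X|-\dim V+\rho(X^c),$$
the complement $I^c$ minimizes the corresponding function for $V^\perp$. So $I^c$ contains two such sets for $(V^\perp)_{I^c}$.

In (4), fix the columns $\mathbf a_I$ and $\mathbf b_{I^c}$. The remaining columns $\mathbf b_I$ and $\mathbf a_{I^c}$ vary independently, and each row of $\mathbf b_I$ runs over a coset of $(V_I)^\perp$. Fourier inversion gives
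$$\Big|\sum_{\mathbf b_I}\prod_{i\in I}p_i(a_i,b_i)\Big|\le W^{-\rho(I)}\sum_{\boldsymbol\zeta\sqsubset V_I}\prod_{i\in I}|g_i(a_i,\zeta_i)|,$$
and this bound does not depend on $\mathbf b_{I^c}$. The sum over $\mathbf a_{I^c}$ has the symmetric bound. Thus the left side of (4) is at most $S_1S_2$, where
$$S_1:=W^{-\rho(I)}\sum_{\mathbf a_I,\,\boldsymbol\zeta\,\sqsubset V_I}\ \prod_{i\in I}|g_i(a_i,\zeta_i)|$$
and $S_2$ is defined likewise from $V^\perp$, $I^c$ and $\tilde g_i$.

Bound by $1$ the factors outside the two parametrizing sets, and apply the Cauchy–Schwarz inequality to the products over those two sets. Since $\sum_{a,\zeta}g_i(a,\zeta)^2=W|p_i|^2\le W$, we get $S_1\le1$. In the same way $S_2\le1$. $\diamondsuit$

A *design* starts from a uniformly random element $\omega$ of a finite set, and functions $\pi_t(\omega)\in F$, $t\in T$, called *windows*. The elements of $\Sigma:=T\times F$ are called *slots*, and $\sigma:=|\Sigma|$. The vector $s(\omega)\in\{0,1\}^\Sigma$ marks the slots $(t,\pi_t(\omega))$.

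The design also specifies a $d\times\sigma$ matrix $U$, vectors $x(\omega)=Us(\omega)$ and $y(\omega)$ in $\{\pm1\}^d$, a set $\mathcal F$ of $\sigma$ *test vectors* in $R^d$, and numbers $\kappa,\beta$. We require $y(\omega)'x(\omega)=\kappa$ for all $\omega$, and the following properties for every even $j$.

- **(D1)** For every set $S$ of at most $W$ slots, $\|\sum_{i\in S}s_i(\omega)\|_{L^j}\le c_j$.
- **(D2)** The columns of $U$ have length at most $\beta$, and $U$ has operator norm at most $\beta W/\sqrt\sigma$.
- **(D3)** For each $\varphi\in\mathcal F$, the number $\varphi'x(\omega)$ is a function of a single window, and this function is bounded in absolute value by $\beta$.
- **(D4)** For every $p\in R^d$, $\ \|y(\omega)'p\|_{L^j}\le c_j\max\{|p|,\ \max_{\varphi\in\mathcal F}|\varphi'p|\}$.

**Lemma 3.2 Existence of Designs.** *There are explicit designs with the following parameters. In both, $d\le\sigma\le W^3$.*

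| | $d$ | $\sigma$ | $\kappa$ | $\beta$ |
|---|---|---|---|---|
| Design I | $3W$ | $2W^{3/2}$ | $W$ | $4W^{1/4}$ |
| Design II | $W^2(W-1)$ | $W^3$ | $d$ | $W$ |

**Proof** *Design I.* Put $q:=\sqrt W$ and identify $F$ with $\mathbb F_q^2$. The curves $C_z:=\{(\alpha,\alpha^3+z)\mid\alpha\in\mathbb F_q\}$ partition $F$. Weil's bound [12, Theorem 5.38] says that a nontrivial additive character, summed over the values of a cubic polynomial on $\mathbb F_q$, has modulus at most $2\sqrt q$. The sum is zero for a polynomial of degree one. Hence
$$\Big|\sum_{b\in C_z}\chi_\zeta(b)\Big|\le2\sqrt q\qquad(\zeta\ne0).\tag{5}$$
For $a=(\alpha,\alpha^3)\in C_0$, let $C^a:=C_\alpha$ if $\alpha\neq0$, and $C^a:=C_1$ if $\alpha=0$. These curves avoid $C_0$, and no point lies on $C^a$ for more than two values of $a$.

Index the coordinates of $R^d$ by the three disjoint sets
$$S_0:=C_0\times C_0,\qquad S_1:=\{(a,b)\mid a\in C_0,\ b\in C^a\},\qquad S_2:=\{(a,b)\mid b\in C_0,\ a\in C^b\},$$
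each of size $W$. Let $\omega$ be a random matrix as in Lemma 3.1. Put $x_{ab}:=(-1)^{a'\omega b}$ and $y_{ab}:=o_{ab}x_{ab}$, where $o=-1$ on $S_0$ and $o=1$ on $S_1\cup S_2$. Then $y'x=W$.

The windows are the *rows* $\omega'a$ and the *columns* $\omega b$, for $a,b\in C_0$. The column of $U$ for the row slot $(a,\zeta)$ has entries $\chi_\zeta(b)$ at $(a,b)$, $b\in C_0\cup C^a$. For the column slot $(b,\zeta)$ it has entries $\chi_\zeta(a)$ at $(a,b)$, $a\in C^b$. All other entries vanish. Then $x=Us$, the columns of $U$ have length at most $\sqrt{2q}$, and $UU'=WI$. This gives (D2).

For $a\in C_0$ and $\zeta\in F$, take the test vector with entries $o_{ab}\chi_\zeta(b)$ at $(a,b)$, $b\in C_0\cup C^a$, and zeros elsewhere. Take also the transposes of these arrays. The value of the first kind of test on $x$ is
$$\sum_{b\in C^a}\chi_{\zeta+\omega'a}(b)-\sum_{b\in C_0}\chi_{\zeta+\omega'a}(b).$$
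If $\zeta=\omega'a$, the two sums cancel. Otherwise (5) bounds the difference by $4\sqrt q$. The second kind is symmetric, so (D3) holds.

For (D4), apply Lemma 3.1 to a suitable multiple of the array $(o_{ab}p_{ab})$, extended by zero. For $a\in C_0$, its row transforms are values of test vectors on $p$. Any other row has at most two nonzero entries, so its transforms are bounded by $\sqrt2|p|$. The same is true of the columns.

For (D1), let $S^a$ be the set of values $\zeta$ for which the row slot $(a,\zeta)$ lies in $S$. The number of marked row slots in $S$ is the variable $Z$ of Lemma 3.1, with
$$p(a,b)=W^{-1}\sum_{\zeta\in S^a}\chi_\zeta(b)\quad(a\in C_0)$$
and $p=0$ on the other rows. Here $g$ takes the values $0$ and $1$, while $|p|^2$ and all $|\tilde g(\zeta,b)|$ are at most $\sum_a|S^a|/W\le1$. The lemma applies, and the column slots are treated in the same way.

*Design II.* Let $\omega$ consist of $W^2$ independent uniform elements $\omega_t$ of $F$, which are the windows. For $b\ne0$ put $x_{tb}=y_{tb}:=\chi_b(\omega_t)$. The column of $U$ for the slot $(t,a)$ has entries $\chi_b(a)$ at the coordinates $(t,b)$. These columns also serve as test vectors.

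Again $UU'=WI$, which gives (D2). The test values on $x$ are $W-1$ and $-1$, which gives (D3). The sum in (D1) is a sum of independent indicators with total mean at most $1$. Finally, $y'p$ is a sum of independent centered variables, bounded by $\max_\varphi|\varphi'p|$ and with total variance $|p|^2$. Bernstein's inequality gives (D1) and (D4). $\diamondsuit$

## 4 Limits of Polynomial-Time Approximation

We use the randomized form of the hypothesis FPT $\neq$ W[1].

**(H)** *No bounded-error randomized algorithm decides whether an $N$-vertex graph has a clique of size $R$ in time $\phi(R)N^{O(1)}$, with $\phi$ computable.*

For every fixed $\varepsilon>0$, Lin [13] gives a deterministic fixed-parameter reduction from this problem to the following gap problem. A *yes-graph* has a clique of size $R$. In a *no-graph*, every clique has fewer than $\varepsilon R$ vertices. Under (H), no algorithm with the above running time distinguishes the two.

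**Theorem 4.1 Lower Bounds for Arbitrary Norms.** *Assume (H), and let $\delta>0$. No randomized polynomial-time algorithm with an oracle for the dual norm finds, with probability at least $2/3$, a plane whose cost is within either of the following factors of the minimum in (1):*

*(a) $r^{3/4-\delta}$, for all instances with a norm of order $r$ and $n\le r^2$;*

*(b) $n^{2/3-\delta}$, for all instances and all norms.*

*Both statements hold even when the first set consists of one point.*

The proof occupies the rest of this section. Suppose such an algorithm exists. We may take $\delta<1/2$. Fix $\varepsilon<\delta/6$ with $1/\varepsilon$ an integer. Fix also an even $j$ that depends only on $\varepsilon$ and the algorithm; it is specified at the end. Use Design I for (a) and Design II for (b).

Take an instance of the gap problem, where we may assume $\varepsilon R>1$. Let $D$ be a multiple of $R$ with $D\ge(R+1)(3R+13)$ and $D\ge6j+1$. By adding isolated vertices, arrange that $N=W^D$, where $W$ is a power of $4$. The same padding lets us assume that $W$ exceeds any prescribed computable function of $R$, and we use this freely. Put
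$$L:=6D/\varepsilon,\qquad \eta:=W^{-(R+4)},\qquad Q:=W^{3R+13}.$$
Thus $W^L=N^{6/\varepsilon}$, a power of $N$ that does not depend on $R$.

Give each vertex $N$ *labels*, and let $\Lambda$ be the set of all $N^2$ labels. Two labels are *adjacent* if their vertices are distinct and adjacent. For each $\lambda\in\Lambda$ draw an independent sample $\omega_\lambda$ of the design, and write $s(\lambda),x(\lambda),y(\lambda)$ for its vectors. For a vector in $R^\Sigma$, let $\|\cdot\|_*$ be the sum of the $W$ largest absolute values of its components.

**Lemma 4.2 Sampling.** *With probability $1-o(1)$ as $W\to\infty$, both of the following hold.*

*(i) For all nonnegative $\nu\in R^\Lambda$,*
$$\Big\|\sum_\lambda\nu_\lambda s(\lambda)\Big\|_*\le W^\varepsilon\sum_\lambda\nu_\lambda+W^4\max_\lambda\nu_\lambda .$$

*(ii) For every vertex and every $p\in R^d$, a uniformly random label $\lambda$ of that vertex satisfies, with $c:=c_j+1$,*
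$$\mathbb E\,(y(\lambda)'p)^j\le c^j\Big(|p|^j+\sum_{\varphi\in\mathcal F}|\varphi'p|^j\Big).$$

**Proof** Fix a set $S$ of $W$ slots, and call $\lambda$ *bad* if $s(\lambda)$ marks more than $W^\varepsilon$ of them. By (D1), with an even moment of order at least $(2D+1)/\varepsilon$, a label is bad with probability at most $1/(8N^2)$. So the probability of $\sigma$ or more bad labels is at most $8^{-\sigma}$. There are at most $2^\sigma$ sets $S$. Hence, with probability at least $1-4^{-\sigma}$, every $S$ has fewer than $\sigma$ bad labels. Each of them marks at most $W$ slots of $S$, and $\sigma W\le W^4$. This gives (i).

There are at most $W^{3j}$ monomials of degree $j$ in the components of $y$. By Hoeffding's inequality, the average of one monomial over the labels of one vertex is within $W^{-3j}$ of its expectation, except with probability $2\exp(-W/2)$. With probability $1-o(1)$ this holds for all monomials and vertices. The $j$th moment in (ii) then differs from the one in (D4) by at most $W^{-3j}\|p\|_1^j\le|p|^j$. $\diamondsuit$

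From now on we assume (i) and (ii).

We next describe a linear relaxation of the choice of one label at each of $L$ *levels*. Divide the levels $1,\dots,L$ into consecutive *blocks* of size $R$. A *system* $\mu$ on a set $I$ of levels consists of nonnegative arrays $\mu^J$ indexed by $\Lambda^J\times\Sigma^{I\setminus J}$, one for each $J\subseteq I$ with $|J|\le2$, subject to two conditions.

- **(S1)** For $\ell\in J$, the linear map $e_\lambda\mapsto s(\lambda)$, applied at level $\ell$, takes $\mu^J$ to $\mu^{J\setminus\{\ell\}}$.
- **(S2)** If $J$ consists of two levels of the same block, then $\mu^J$ vanishes at nonadjacent pairs of labels.

Choose one window at each level, and sum $\mu^\emptyset$ over all values of those windows. The result is the *mass* of $\mu$. Summing $\mu^{\{\ell\}}$ in the same way over the other levels gives the *label marginal* $\nu_\ell\in R^\Lambda$. Since $s(\lambda)$ marks exactly one slot in every window, (S1) shows that neither depends on the chosen windows, and that the components of $\nu_\ell$ sum to the mass.

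Fixing a slot at each of some levels gives a system on the other levels, called a *fibre*. If we fix only the windows and add the fibres over all their values, we obtain a *marginal system*, which has the same mass and the same label marginals at the remaining levels. So the label marginals of a fibre are at most those of $\mu$. The masses of the fibres at a single level $\ell$ form the vector $\sum_\lambda\nu_\ell(\lambda)s(\lambda)$.

Assign to the labels distinct polynomials of degree less than $2D$ over $\mathbb F_Q$. Let $H_\tau(\lambda)$ be the value of the polynomial of $\lambda$ at $\tau\in\mathbb F_Q$. Two distinct labels have the same value for at most a fraction $2D/Q\le\eta^3$ of all $\tau$.

A system is *split* if, for each block $\mathcal B$ and each $\tau\in\mathbb F_Q$, it is a sum of systems $\mu_{\mathcal B,\tau,z}$, $z\in\mathbb F_Q^{\mathcal B}$, with the following property. At each level $\ell\in\mathcal B\cap I$, the label marginal of $\mu_{\mathcal B,\tau,z}$ is supported on $\{\lambda\mid H_\tau(\lambda)=z_\ell\}$. Fibres and marginal systems of a split system are split.

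Extend $\|\cdot\|_*$ to arrays on $\Sigma^I$ recursively: take the norms of the fibres at the first level, and then take $\|\cdot\|_*$ of the resulting vector. For $I=\emptyset$ use the absolute value. This is a monotonic norm. Since $\|s(\lambda)\|_*\le W$, every system satisfies $\|\mu^\emptyset\|_*\le W^{|I|}\operatorname{mass}(\mu)$.

**Lemma 4.3 Systems of a No-Graph.** *For a no-graph, every split system on any set of levels satisfies $\|\mu^\emptyset\|_*\le W^{3\varepsilon L}\operatorname{mass}(\mu)$.*

**Proof** First let $\mu$ be any system on $I$ whose label marginals have all components at most $\eta$ at the levels outside some $J\subseteq I$. We claim that
$$\|\mu^\emptyset\|_*\le W^{|J|+\varepsilon|I|}\big(\operatorname{mass}(\mu)+|I|\,W^{|I|+3}\eta\big).\tag{6}$$
This is clear for $I=\emptyset$. Otherwise apply (6) inductively to the fibres at the first level $\ell$, which inherit the hypothesis. The vector of their masses has norm at most $W\operatorname{mass}(\mu)$ if $\ell\in J$. By Lemma 4.2(i), it has norm at most $W^\varepsilon\operatorname{mass}(\mu)+W^4\eta$ if $\ell\notin J$. Since $\|e\|_*=W$ and
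$$W^4\eta+(|I|-1)W^{|I|+3}\eta\le|I|W^{|I|+3}\eta,$$
the claim follows.

Now let $\mu$ be split, of mass $1$, with $I$ contained in one block $\mathcal B$. Call $\lambda$ *heavy at* $\ell$ if $\nu_\ell(\lambda)>\eta$. Each level has at most $1/\eta$ heavy labels. By averaging, there is a $\tau$ such that
$$\sum_{\ell\in I}\ \sum_{\lambda\text{ heavy at }\ell}\nu_\ell\{\tilde\lambda\ne\lambda\mid H_\tau(\tilde\lambda)=H_\tau(\lambda)\}\le R\eta^2.\tag{7}$$
Write $\mu_z:=\mu_{\mathcal B,\tau,z}$. Let $J(z)$ be the set of levels $\ell\in I$ at which some heavy label has value $z_\ell$. For each such pair $(\ell,z_\ell)$ choose one of those labels.

Suppose $|J(z)|\ge\varepsilon R$. Then the labels chosen at some two levels of $J(z)$ are nonadjacent. By (S2), the mass of $\mu_z$ is at most the sum, over these two levels, of the weight that its label marginal puts on labels other than the chosen one. By (7), the systems $\mu_z$ of this kind have total mass at most $R\eta^2$. Their sum therefore has norm at most $W^RR\eta^2\le1$.

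Group the other systems $\mu_z$ according to $J=J(z)$, and add those in each group. At a level outside $J$, the sum gives no weight to heavy labels, so its label marginal is at most $\eta$. By (6), its norm is at most $2W^{2\varepsilon R}$. Altogether
$$\|\mu^\emptyset\|_*\le1+2^{R+1}W^{2\varepsilon R}\le W^{3\varepsilon R}.$$

For general $I$, let $I_1$ be its part in the first block that it meets. The fibres obtained by fixing slots on $I_1$ are split systems on fewer blocks. Their masses form the array with index $\emptyset$ of a marginal system on $I_1$. Induction and monotonicity give one factor $W^{3\varepsilon R}$ per block, and there are at most $L/R$ blocks. $\diamondsuit$

Let $\mathcal P$ be the polytope of pairs $(u,v)$, where $v$ lists all entries of a split system $\mu$ of mass $1$ on all $L$ levels, including the entries of its summands, and $u=U^{\otimes L}\mu^\emptyset$. The components of $v$ lie in $[0,1]$. Each system has at most $(L+1)^2N^4\sigma^L$ entries, and there are at most $1+LQ^{R+1}\le1+LN$ systems. Thus $u\in R^r$ and $(u,v)\in R^n$, where
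$$r=d^L,\qquad n\le N^6\sigma^L=W^{\varepsilon L}\sigma^L.\tag{8}$$

A *contraction* of $u\in(R^d)^{\otimes L}$ is the tensor obtained by choosing a set of levels, possibly empty, and applying one test vector at each of them. There are $(1+\sigma)^L$ contractions. Let $\Phi(u)$ be the largest Euclidean norm of a contraction of $u$. Define
$$\Psi(u,v):=\max\{\Phi(u),\|v\|_\infty\},\qquad\theta:=(2\beta)^LW^{3\varepsilon L}.$$
Since $\Phi(u)\ge|u|$, the function $\Psi$ is the dual of a norm of order $r$. It can be evaluated in time polynomial in $W^L$ and the length of the query.

**Lemma 4.4 No-Graphs Give Short Vectors.** *For a no-graph, $\Psi\le\theta$ on $\mathcal P$.*

**Proof** Let $p_i$, $i\in\Sigma$, be vectors in a Euclidean space, and put $\alpha:=\|(|p_i|)_i\|_*$. In the sum $\sum_iUe_i\otimes p_i$, the $W$ longest $p_i$ contribute a vector of length at most $\beta\alpha$, by the column bound in (D2). The other $p_i$ have length at most $\alpha/W$. By the operator bound in (D2), they also contribute at most $\beta\alpha$. Induction on the levels gives
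$$|U^{\otimes I}\mu^\emptyset|\le(2\beta)^{|I|}\|\mu^\emptyset\|_*\tag{9}$$
for every system on $I$.

Consider a contraction of $u=U^{\otimes L}\mu^\emptyset$ by tests $\varphi_\ell$, $\ell\in J$. By (D3) there are windows $t_\ell$ and functions $\psi_\ell:F\to[-\beta,\beta]$ such that
$$\varphi_\ell'Us(\lambda)=\sum_a\psi_\ell(a)\,s_{(t_\ell,a)}(\lambda)\qquad\text{for all }\lambda .$$
By (S1), at each level $\mu^\emptyset$ lies in the span of the vectors $s(\lambda)$. The contraction therefore equals
$$\sum_{a\in F^J}\ \prod_{\ell\in J}\psi_\ell(a_\ell)\ \ U^{\otimes J^c}\mu_a^\emptyset ,$$
where $\mu_a$ is the fibre at the slots $(t_\ell,a_\ell)$. The masses of these fibres sum to $1$. By (9) and Lemma 4.3, the contraction has length at most $\theta$. Also $\|v\|_\infty\le1\le\theta$. $\diamondsuit$

For a yes-graph, fix a clique of size $R$, and assign its vertices bijectively to the levels of each block. At each level $\ell$, independently choose a uniformly random label $\lambda_\ell$ of the assigned vertex. The arrays
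$$\mu^J=\bigotimes_{\ell\in J}e_{\lambda_\ell}\otimes\bigotimes_{\ell\notin J}s(\lambda_\ell)$$
form a split system of mass $1$, with a single nonzero summand for each $(\mathcal B,\tau)$. This gives a point $(u^1,v^1)\in\mathcal P$ with $u^1=\bigotimes_\ell x(\lambda_\ell)$. Put $Y:=\bigotimes_\ell y(\lambda_\ell)$, so that
$$Y'u^1=\kappa^L.\tag{10}$$

**Lemma 4.5 The Functional $Y$ Is Hidden.** *For every fixed $u\in R^r$,*
$$\Pr\big[\,|Y'u|>W^{\varepsilon L}\Phi(u)\,\big]\le W^{(4-\varepsilon j)L}.$$

**Proof** Let $S(u)$ be the sum of the $j$th powers of the lengths of all contractions of $u$. We show by induction on $L$ that
$$\mathbb E(Y'u)^j\le(c\sqrt j)^{jL}S(u).\tag{11}$$
The case $L=0$ is trivial. Regard $u$ as a matrix with $d$ rows, and let $\tilde Y$ be the product of the last $L-1$ factors of $Y$. Lemma 4.2(ii) gives
$$\mathbb E(Y'u)^j\le c^j\Big(\mathbb E|u\tilde Y|^j+\sum_{\varphi\in\mathcal F}\mathbb E(\varphi'u\tilde Y)^j\Big).$$
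Apply the induction hypothesis to each $\varphi'u$. This accounts for the contractions that involve level $1$.

For the first term, let $\zeta$ be a standard Gaussian vector in $R^d$. Then $|u\tilde Y|^j\le\mathbb E_\zeta(\zeta'u\tilde Y)^j$, and we apply the induction hypothesis to $\zeta'u$. By Minkowski's inequality, $\mathbb E_\zeta|\zeta'X|^j\le j^{j/2}|X|^j$ for every array $X$ with $d$ rows. Taking for $X$ the contractions of $u$ that do not involve level $1$ proves (11).

The right side of (11) is at most $\big((c\sqrt j)^j(1+\sigma)\big)^L\Phi(u)^j\le W^{4L}\Phi(u)^j$. Markov's inequality completes the proof. $\diamondsuit$

**Proof of Theorem 4.1** We decide the gap problem as follows. If $\mathcal P$ is empty, answer no. Otherwise compute a vertex $\xi^0$ of $\mathcal P$. If $\Psi(\xi^0)>\theta$, answer yes.

In the remaining case write $\mathcal P=\{\xi\mid G\xi\le h\}$. Hoffman's error bound holds with a constant of polynomial bit length [19, Chapter 10]. So we can choose a rational $\delta_0>0$ of polynomial bit length such that every point of
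$$\mathcal P^+:=\{\xi\mid G\xi\le h+\delta_0e\}$$
is within $\Psi$-distance $1$ of $\mathcal P$. Let the first point set be the origin, and let the second have the rows $B_i:=G_i/(h_i+\delta_0-G_i\xi^0)$. By Example 2.2, $K=\mathcal P^+-\xi^0$.

Run the assumed algorithm on these data with the oracle $\Psi$. Answer yes exactly when it returns a plane with
$$\Psi(w)>3\theta f(w,\gamma).\tag{12}$$
By (8), the data have length $W^{O(L)}$, with an absolute constant in the exponent. The algorithm therefore makes at most $W^{C_0L}$ steps, where $C_0$ depends only on the algorithm. Choose $j$ so that $\varepsilon j\ge C_0+5$. The whole procedure takes time polynomial in $W^L=N^{6/\varepsilon}$, which is fixed-parameter time for the original graph.

For a no-graph, Lemma 4.4 gives $\Psi(\xi^0)\le\theta$, and $\Psi\le2\theta+1\le3\theta$ on $K$. So (12) fails and the answer is no.

For a yes-graph, $\mathcal P$ is nonempty, and we may assume $\Psi(\xi^0)\le\theta$. Consider
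$$\Psi_Y(u,v):=\max\{\Psi(u,v),\ W^{-\varepsilon L}|Y'u|\},$$
which is also the dual of a norm of order $r$. The data and the run with oracle $\Psi$ are independent of $Y$. Apply Lemma 4.5 to the queries of that run, to its output $w$, and to $\xi^0$. Except with probability $3W^{-L}$, the functions $\Psi_Y$ and $\Psi$ agree at all these points. In that event, the run with oracle $\Psi_Y$ and the same random bits is identical to the run with $\Psi$. Moreover, (10) then gives
$$\max_K\Psi_Y\ge\Psi_Y\big((u^1,v^1)-\xi^0\big)\ge\kappa^LW^{-\varepsilon L}-\theta .$$

Let $\rho\ge1$ be the ratio guaranteed by the algorithm. For each $Y$, its run with $\Psi_Y$ meets this guarantee with probability at least $2/3$. By Lemma 2.1, with probability at least $2/3-o(1)$ the plane that we obtain satisfies
$$\frac{\Psi(w)}{f(w,\gamma)}\ge\frac{\kappa^LW^{-\varepsilon L}-\theta}{\rho}.$$
This implies (12) provided that
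$$\rho<\frac14\Big(\frac\kappa{2\beta}\Big)^LW^{-4\varepsilon L}.\tag{13}$$

For Design I, the right side of (13) is at least $W^{(3/4-5\varepsilon)L}$. By (8), $r\le W^{(1+\varepsilon)L}$ and $n\le r^{3/2+\varepsilon}\le r^2$. Hence $\rho=r^{3/4-\delta}\le W^{(3/4-\delta+\varepsilon)L}$, and (13) holds because $6\varepsilon<\delta$.

For Design II, the right side of (13) is at least $W^{(2-5\varepsilon)L}$, and $n\le W^{(3+\varepsilon)L}$. Hence $\rho=n^{2/3-\delta}\le W^{(2-3\delta+\varepsilon)L}$, and (13) holds again.

Allowing for the failure probability of Lemma 4.2, we answer yes with probability $o(1)$ on a no-graph and at least $2/3-o(1)$ on a yes-graph. This contradicts (H). $\diamondsuit$

## 5 Summary & Conclusion

A list of at most $2n$ planes, computed without knowledge of the norm, contains a plane within a factor $1+O(r^{3/4}\log^{1/4}(m+k))$ of optimal for every norm of order $r$. This extends the exact algorithm for the 1-norm to a polynomial-time guarantee for all norms. Under hypothesis (H), the exponent $3/4$ of the order is best possible, even for algorithms that query the norm adaptively.

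The lower bounds concern norms given by an oracle, and say nothing about a particular norm such as a $p$-norm. The instances with exponent $3/4$ use about $r^{3/2}$ further coordinates, measured in the 1-norm. When the ratio is expressed in terms of $n$ alone, we have shown only that the best exponent lies between $2/3$ and $3/4$ under (H). Its exact value remains open.
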